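# UNCOMPUTABLE OPTIMAL VALUES AND UNDECIDABLE OPTIMALITY IN DEGENERATE QUADRATIC CONTROL OF THE HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, the classical optimal control problem for the scalar heat equation is studied on any bounded domain of any dimension. The control is unbounded, the cost integrand is a sum of three squares of linear forms in the state and the control, and there is one quadratic integral equality constraint. All coefficients are polynomials over $\mathbb Q(\pi)$, and the weight of the control may vanish at the initial time. First, every nonnegative upper semicomputable number is proved to be the optimal value (the infimum) of such a problem. On the unit cube with rational final time, no other values occur. Second, it follows that for one fixed problem no algorithmic discretization has a computable error bound tending to zero. Finally, for a one-parameter family of quadratic problems with control bounds and no state constraint, local and global optimality of a given extremal are proved to be undecidable. Every algorithmically checkable sufficient condition fails on an interval of parameters for which this extremal is the unique optimal control.

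**Introduction:** Chryssoverghi and Al-Hawasy [1] discretize a semilinear parabolic control problem with integral state constraints by the Galerkin θ-method. They derive necessary conditions for optimality, which are sufficient when the multiplier of the cost is positive, the equation and the equality constraint are affine, and the other data are convex. Two questions remain beyond these hypotheses. Can a discretization deliver the optimal value with a guaranteed accuracy? Can the sufficient conditions be improved until they recognize every optimal control?

Much work gives partial positive answers. It includes second order conditions [2], a criterion for global optimality in the elliptic case [3], hierarchies of semidefinite relaxations [4], [5], and a complete search method, up to a tolerance, on bounded subsets of a Hilbert space [6]. In finite dimensions with polynomial data, both questions are settled positively by Tarski's theorem [7].

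We prove that both answers are negative for parabolic problems with polynomial data, already for $y_t-y_{xx}=u$ with quadratic integrands. In our examples the coefficient of $u^2$ is positive for $t>0$ and vanishes at $t=0$. We also show, on the cube, that a uniformly coercive cost has a computable value.

Hilbert's tenth problem was transferred to elementary functions by Richardson [8], to algebraic differential equations by Denef and Lipshitz [9], and to quantum control with discrete policies by Bondar and Pechen [10]. Kieu [11] encoded it in harmonic oscillators, with one space variable for each unknown and an operator whose order grows with the degree. Uncomputability for general computable data, which need not be polynomial, is treated in [12]. Our statements are modelled on the description of the entropies of shifts of finite type [13] and on the incompleteness of certificates for graph density inequalities [14]. We take the use of sines to detect integers from [8]. What is new is an encoding that fits one scalar second order equation, one space variable and a convex quadratic cost.

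First we describe the problem. Then we encode a given number in a sum of squared sines, and we construct a cost functional which evaluates this sum. This determines the possible optimal values and gives the result for the discrete problems. Finally we treat the sufficient conditions.

## 1. Description of the Continuous Classical Optimal Control Problem (CCOCP)

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, let $0<T<\infty$, and put $Q=\Omega\times(0,T)$. After a rational translation, $0\in\Omega$. We denote the norm of $L^2(\Omega)$ by $\|\cdot\|_0$ and that of $L^2(\mathbb R^d)$ by $\|\cdot\|$.

The *state equation* is
$$y_t-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0. \tag{1}$$
For $u\in L^2(Q)$ we have $y_t,\Delta y\in L^2(Q)$, $y\in C([0,T];H_0^1(\Omega))$ and $\frac d{dt}\|\nabla y\|_0^2=-2(y_t,\Delta y)$.

The *cost functional* is
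$$G_0(u)=\int_Q g_0\,dxdt,\qquad g_0=\sum_{i=1}^3\big(\alpha_i(x,t)u+\beta_i(x,t)y\big)^2, \tag{2}$$
where $\alpha_i,\beta_i$ are polynomials with coefficients in $\mathbb Q(\pi)$. The *constraint* is
$$G_1(u)=N(u)-1=0,\qquad N(u)=\int_Q t^{2m}y^2\,dxdt, \tag{3}$$
where $m$ is a positive integer. The **CCOCP** is to minimize (2) over $u\in L^2(Q)$ subject to (3). Its *optimal value* is $\inf_{u\ne0}G_0(u)/N(u)$.

Here the equation is affine and the cost integrand is convex. Among the convexity hypotheses of [1, Theorem 4.2], only the affinity of the equality constraint is missing. The presence of $\pi$ causes no undecidability by itself: it is computable and transcendental, so equality and order in $\mathbb Q(\pi)$ are decidable.

A real number $\kappa$ is *upper semicomputable* if an algorithm lists the rationals greater than $\kappa$. It is *computable* if an algorithm approximates it to any requested accuracy. This is equivalent to both $\kappa$ and $-\kappa$ being upper semicomputable. If $\mathcal K\subset\{1,2,\dots\}$ is the halting set, then
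$$\kappa_*=1-\sum_{i\in\mathcal K}4^{-i}$$
is upper semicomputable but not computable.

We use two published results.

* **The Davis–Putnam–Robinson–Matiyasevich theorem** [15]. Every recursively enumerable subset of $\mathbb Z^2$ is the projection of the set of integer zeros of a polynomial with integer coefficients.
* **The Gauss congruence** [16]. Let $\mu$ be the Möbius function and $\Theta_j(z)=\frac1j\sum_{i\mid j}\mu(j/i)z^i$. The sum of $\Theta_j$ over the roots, counted with multiplicity, of a monic integer polynomial is an integer.

In Sections 2 and 3 we fix an upper semicomputable $\kappa\in(0,1)$. The letter $C$ denotes various constants, which need not be computed.

## 2. Encoding of a Number by a Sum of Squared Sines

Let $[\![w]\!]$ be the distance from $w$ to $\mathbb Z$, so that $2[\![w]\!]\le|\sin\pi w|\le\pi[\![w]\!]$. The sign $\equiv$ denotes congruence modulo 1. The variable $s$ is real and large, and $\sigma=s^8$.

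**Lemma 2.1:** There is a finite system $F_\nu(n)=c_\nu$ in the unknowns $n=(n_1,\dots,n_k)$, with integer quadratic forms $F_\nu$ and integers $c_\nu$, such that:

(a) every integer solution satisfies $|n_1|\ge\sqrt\kappa\,|n_2|$;

(b) for each rational $\rho>\sqrt\kappa$ there are integer solutions with $n_1=\rho n_2$, with $n_2$ arbitrarily large, and with $n_3,\dots,n_k$ fixed.

**Proof:** The set of integer pairs $(i,j)$ with $j>0$ and $i^2/j^2>\kappa$ is recursively enumerable. Hence it is the projection of the integer solutions of a polynomial equation $P(i,j,z_1,\dots,z_r)=0$. By introducing unknowns for successive products, we replace this equation by a system of degree at most two. We add two new unknowns $n_1,n_2$ and the equation $jn_1=in_2$.

Finally we make every equation homogeneous of degree two by means of a new unknown $e$, and we add the equation $e^2=1$. Changing all signs if necessary, a solution has $e=1$. Both assertions follow. ∎

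The next lemma stores several integers in one Pisot number.

**Lemma 2.2:** Fix $J\ge3$.

(a) Let $M$ be a large integer, let $1\le H\le M^{1/3}$, and let $b_1,\dots,b_J$ be integers with $|b_j|\le H$. Put $b_{J+1}=0$ and $B(z)=\sum_jb_jz^{-j}$. Then $z=M+B(z)$ has exactly one root $\sigma_b$ outside the unit disc. This root is real, $\sigma_b=M+O(H/M)$, and for $1\le j\le J$
$$\sigma_b^j\equiv\frac{jb_j}M+\frac j{M^2}\Big(b_{j+1}-\frac12\sum_{i=1}^{j-1}b_ib_{j-i}\Big)+O\Big(\frac{H^3}{M^3}\Big), \tag{4}$$
$$[\![\Theta_j(\sigma_b)]\!]=O(H/M). \tag{5}$$

(b) Suppose that $[\![\Theta_j(\sigma)]\!]\le s^2/\sigma$ for $1\le j\le J$, and let $M$ be the integer nearest to $\sigma$. Then there are integers $b_j=O(s^2)$ such that $|\sigma-\sigma_b|\le M^{-J}$.

**Proof:** (a) The polynomial
$$z^J\big(z-M-B(z)\big)=z^J(z-M)\Big(1+\frac{B(z)}{M-z}\Big)$$
is monic, has integer coefficients and has degree $J+1$. By Rouché's theorem it has $J$ roots in the unit disc. A change of sign places the remaining root in $[M-1,M+1]$, where $B=O(H/M)$.

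By the residue theorem and an integration by parts, the sum of the $j$-th powers of the small roots is
$$-\frac j{2\pi i}\oint_{|z|=1}z^{j-1}\log\Big(1+\frac{B(z)}{M-z}\Big)dz .$$
On the unit circle the logarithm equals
$$\frac BM+\frac{zB}{M^2}-\frac{B^2}{2M^2}+O\Big(\frac{H^3}{M^3}\Big).$$
The sum of the $j$-th powers of all the roots is an integer, so (4) follows. The power sums of the small roots are $O(H/M)$, so the Gauss congruence gives (5).

(b) Let $\sigma^{(j)}$ be the root corresponding to $(b_1,\dots,b_j,0,\dots,0)$, so that $\sigma^{(0)}=M$. We choose the $b_j$ inductively so that $|\sigma-\sigma^{(j)}|\le0.6M^{-j}$. This holds for $j=0$.

Assume it for $j-1$. On $[M-1,M+1]$ we have $\Theta_j'=M^{j-1}(1+o(1))$. Hence $\Theta_j(\sigma)-\Theta_j(\sigma^{(j-1)})$ has modulus at most $0.7$. By the hypothesis and (5), this difference is within $O(s^2/\sigma)$ of an integer, which must be zero. Therefore $\sigma-\sigma^{(j-1)}=O(s^2M^{-j})$.

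Let $b_j=O(s^2)$ be an integer nearest to $M^j(\sigma-\sigma^{(j-1)})$. Subtracting the equations for the two roots, and using $B'=O(s^2/M^2)$ near $M$, we get
$$\sigma^{(j)}-\sigma^{(j-1)}=b_jM^{-j}\big(1+O(s^2/M^2)\big)=b_jM^{-j}+o(M^{-j}).$$
This completes the induction. ∎

**Lemma 2.3:** There are $p_j\in\mathbb Q(\pi)[s,s^{-1}]$ and $q_j\in\mathbb Q[s,s^{-1}]$, $0\le j\le K$, with $p_0=2$ and $q_0=0$, such that
$$E(s)=\sum_{j=0}^Kp_j(s)^2\sin^2\big(\pi q_j(s)\big)$$
satisfies
$$E(s)\ge\kappa-Cs^{-2}\ \text{ for large }s,\qquad\liminf_{s\to\infty}E(s)=\kappa. \tag{6}$$
Moreover $|q_i(s)-q_j(s)|\ge1$ for $i\ne j$ and large $s$.

**Proof:** Take the system of Lemma 2.1 and write $F_\nu(n)=\sum_{i\le l}F_{\nu il}n_in_l$. Put
$$\mathcal P=\{3,3^2,\dots,3^k\},\qquad J=2\cdot3^k+3.$$
The numbers $j_{il}=3^i+3^l$, $1\le i\le l\le k$, are distinct, and neither $j_{il}$ nor $j_{il}+1$ belongs to $\mathcal P$. Put $\gamma_{ii}=2$, and $\gamma_{il}=1$ for $i<l$. Consider the following pairs $(q,\delta)$:

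(i) $q=\Theta_j(\sigma)$ and $\delta=s^2/\sigma$, for $1\le j\le J$;

(ii) $q=\sigma^j$ and $\delta=1/(s\sigma)$, for $1\le j\le J-2$, $j\notin\mathcal P$;

(iii) $q=J!\big(c_\nu\sigma^{-2}+\sum_{i\le l}\gamma_{il}F_{\nu il}\,\sigma^{j_{il}}/j_{il}\big)$ and $\delta=1/(s\sigma^2)$, for each $\nu$;

(iv) $q=\sigma^9-9s/\sigma$ and $\delta=1/(s\sigma)$.

Define
$$E(s)=\Big(\frac\sigma{3\pi s}\Big)^2\sin^2(\pi\sigma^3)+\sum_{(q,\delta)}\delta^{-2}\sin^2(\pi q).$$
We include the zero term with $p_0=2$, $q_0=0$. Adding suitable integers to the other $q_j$ separates them as required and does not change $E$.

*Lower bound.* If $[\![q]\!]>\delta$ for some pair, then $E(s)\ge4$. Suppose therefore that $[\![q]\!]\le\delta$ for all pairs. By (i), Lemma 2.2(b) supplies integers $b_j=O(s^2)$. For $j\le J-2$ we have $\sigma^j-\sigma_b^j=O(\sigma^{-3})$, so (4) holds with $\sigma^j$ on its left side. In particular
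$$\sigma^j\equiv jb_j/\sigma+O(s^4/\sigma^2). \tag{7}$$
By (ii), $b_j=0$ for $j\le J-2$, $j\notin\mathcal P$. Set $n_i=b_{3^i}$. Then (4) gives
$$\gamma_{il}\,\sigma^{j_{il}}\equiv-j_{il}\,n_in_l/\sigma^2+O(s^6/\sigma^3).$$
Hence the function in (iii) satisfies
$$q\equiv J!\,\big(c_\nu-F_\nu(n)\big)/\sigma^2+O(s^6/\sigma^3). \tag{8}$$
The right side of (8) tends to zero, and $c_\nu-F_\nu(n)$ is an integer. So $[\![q]\!]\le\delta$ forces $F_\nu(n)=c_\nu$. From (iv) and (7) we get $|n_2-s|\le1/s$. Also by (7),
$$\frac\sigma{3\pi s}|\sin\pi\sigma^3|=\frac{|n_1|}s+O(s^{-5}). \tag{9}$$
By Lemma 2.1(a), this is at least $\sqrt\kappa-Cs^{-2}$.

*Lower limit.* Fix a rational $\rho>\sqrt\kappa$ and take the solutions of Lemma 2.1(b), with $n_2\to\infty$. Put $M=n_2^8$, $b_{3^i}=n_i$, and $b_j=0$ for the other $j$. Choose $s$ so that $s^8=\sigma_b$. Then $b_j=O(s)$ and $s-n_2=O(1/\sigma)$.

By (5), (7) and (8), $[\![q]\!]=o(\delta)$ for every pair. Hence $E(s)\to\rho^2$ by (9). Letting $\rho\downarrow\sqrt\kappa$ proves (6). ∎

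## 3. Construction of the Cost Functional

We use a harmonic oscillator whose even eigenfunctions with eigenvalue near zero resemble $\cos X_1$ near the origin. Sampling such a function at suitable points gives $E(s)$.

Put $\xi_j=\pi(q_j+\frac12)$. Fix an integer $a\ge2$ such that $\sum_j|p_j|$, all $|\xi_j|$ and $|E'|$ are at most $s^a$ for large $s$. Put $\omega=s^{-4a}$. For $X=(X_1,X')\in\mathbb R^d$, where $X'$ is absent if $d=1$, define
$$W_s=\omega^2X_1^2+|X'|^2-d,\qquad\mathcal H_s=-\Delta_X+W_s,$$
$$L_j=\frac\omega{(X_1-\xi_j)^2+\omega^2},\qquad V_s=\sum_{j=0}^Kp_jL_j,\qquad D_s=\prod_{j=0}^K\Big(1+\frac{(X_1-\xi_j)^2}{\omega^2}\Big).$$
Then $D_s\ge1$, and $|V_s|\le\omega^{-2}$ for large $s$. The functions $W_s$, $D_s$ and $D_sV_s$ are polynomials in $X,s,s^{-1}$ over $\mathbb Q(\pi)$.

The eigenvalues of $\mathcal H_s$ on $L^2(\mathbb R^d)$ are $(2n+1)\omega-1$, $n=0,1,\dots$, together with further eigenvalues greater than 1 if $d>1$. Choose $n$ with $|2n+1-\omega^{-1}|\le1$. Its normalized eigenfunction is
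$$\psi_s=\omega^{1/4}h_n(\omega^{1/2}X_1)\,\pi^{-(d-1)/4}e^{-|X'|^2/2},$$
where $h_n$ is the normalized Hermite function. All the other eigenvalues have modulus at least $\omega$. So for $z$ in the domain of $\mathcal H_s$, the component $z^\perp$ orthogonal to $\psi_s$ satisfies
$$\|z^\perp\|\le\omega^{-1}\|\mathcal H_sz\|. \tag{10}$$

**Lemma 3.1:** If $n$ is even, then $\|V_s\psi_s\|^2=E(s)+O(s^{-2})$. For every large $s$ and every $z$ in the domain of $\mathcal H_s$,
$$(\sqrt\kappa-Cs^{-2})\|z\|\le\|V_sz\|+2\omega^{-3}\|\mathcal H_sz\|. \tag{11}$$

**Proof:** The function $\varphi(X_1)=(\pi/(2\omega))^{1/2}\omega^{1/4}h_n(\omega^{1/2}X_1)$ satisfies
$$\varphi''+\big((2n+1)\omega-\omega^2X_1^2\big)\varphi=0.$$
For even $n$, we have $h_n'(0)=0$ and $h_n(0)^2=\pi^{-1/2}2^{-n}\binom n{n/2}$. For odd $n$, we have $h_n(0)=0$ and $h_n'(0)^2=2n\,h_{n-1}(0)^2$. By Stirling's formula, $\varphi(0)^2=1+O(\omega)$ in the first case and $\varphi'(0)^2=1+O(\omega)$ in the second.

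On $|X_1|\le s^a+1$ the coefficient in the equation is $1+O(\omega)$. By Gronwall's inequality, on this interval
$$\varphi^2=\cos^2X_1+O(\omega s^a)\quad(n\text{ even}),\qquad\varphi^2=\sin^2X_1+O(\omega s^a)\quad(n\text{ odd}).$$

Now $\|L_j\psi_s\|^2=\int_{\mathbb R}(2\omega/\pi)L_j^2\varphi^2\,dX_1$. The function $(2\omega/\pi)L_j^2$ is a probability density whose first absolute moment about $\xi_j$ is $O(\omega)$. It is $O(\omega^3)$ for $|X_1-\xi_j|\ge1$, while $\int\varphi^2=\pi/(2\omega)$. Hence, up to $O(\omega s^a)$, the number $\|L_j\psi_s\|^2$ equals $\sin^2\pi q_j$ for even $n$ and $\cos^2\pi q_j$ for odd $n$.

For $i\ne j$, the separation of the $\xi_j$ gives $L_iL_j\le4\omega(L_i+L_j)$. By the Cauchy–Schwarz inequality, $\int L_iL_j\psi_s^2=O(\omega)$. The total error in $\|V_s\psi_s\|^2$ is therefore $O(\omega s^{3a})=O(s^{-2})$, which proves the first assertion.

For odd $n$, the term $j=0$ gives $\|V_s\psi_s\|^2\ge4-O(s^{-2})$. Thus in both cases $\|V_s\psi_s\|\ge\sqrt\kappa-Cs^{-2}$. Writing $z$ as a multiple of $\psi_s$ plus $z^\perp$, we obtain
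$$(\sqrt\kappa-Cs^{-2})\|z\|\le\|V_sz\|+(1+\omega^{-2})\|z^\perp\|.$$
Then (10) gives (11). ∎

**Lemma 3.2:** Along a sequence $s\to\infty$ there are smooth real functions $\phi_s$ such that
$$\|\phi_s\|=1,\qquad\mathcal H_s\phi_s=\omega^5V_s\phi_s,\qquad\limsup\|V_s\phi_s\|^2\le\kappa.$$
With $\langle X\rangle=(1+|X|^2)^{1/2}$, they satisfy for every integer $i\ge0$
$$\|\langle X\rangle^i\phi_s\|+\|\langle X\rangle^i\nabla\phi_s\|\le C_i\omega^{-i}. \tag{12}$$

**Proof:** Take a sequence $\hat s\to\infty$ with $E(\hat s)\to\kappa$. For each $\hat s$ choose an even $n$ with $|2n+1-\hat s^{4a}|\le2$, and consider the interval of those $s$ for which $|2n+1-s^{4a}|\le\frac12$. On it $|s-\hat s|=O(s^{1-4a})$, so $E(s)=\kappa+o(1)$.

The $(n+1)$-th eigenvalue of $\mathcal H_s$ equals $\omega/2$ at one end of this interval and $-\omega/2$ at the other. By the min-max principle, the $(n+1)$-th eigenvalue of $\mathcal H_s-\omega^5V_s$ differs from it by at most $\omega^3$ and is continuous in $s$. So it vanishes for some $s$ in the interval. Let $\phi_s$ be a normalized eigenfunction.

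By (10), $\|\phi_s^\perp\|\le\omega^4\|V_s\phi_s\|$, and hence
$$\|V_s\phi_s\|\le\|V_s\psi_s\|+\omega^2\|V_s\phi_s\|.$$
Lemma 3.1 now gives the upper limit.

For (12), test the equation with $w^2\phi_s$, where $w=\min(\langle X\rangle^i,r)$. Since $|\nabla w|\le iw$ and $W_s-\omega^5V_s\ge\omega^2\langle X\rangle^2-d-2$, we get
$$\|\nabla(w\phi_s)\|^2+\omega^2\|\langle X\rangle w\phi_s\|^2\le(d+2+i^2)\|w\phi_s\|^2.$$
Let $r\to\infty$ and use induction on $i$. ∎

Now we define the cost. Let $c\ge20a$ be an integer, to be fixed in Lemma 3.4, and put
$$s=1/t,\qquad\omega=t^{4a},\qquad\ell=t^c.$$
Write $W,V,D$ for $W_s,V_s,D_s$ evaluated at $X=x/\ell$, and put $\mathcal Hy=-\ell^2\Delta y+Wy$. By (1),
$$R:=\ell^2u+Wy=\ell^2y_t+\mathcal Hy.$$
With $v=\omega^{-5}R$ and a positive integer $A$, define
$$g_0=t^{2m}\Big[v^2+\omega^{-2}D^2(v-Vy)^2+A^2t^2y^2\Big]. \tag{13}$$
Choose $m$ so large that the coefficients of $u$ and $y$ in $t^mv$ and in $t^m\omega^{-1}D(v-Vy)$ are polynomials vanishing at $t=0$. In particular $m>20a$. Then (13) has the form (2), and the coefficient of $u^2$ is positive for $t>0$.

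We also fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near the origin.

**Lemma 3.3: (Stability)** For any such $c$ and $m$, if $A$ is large enough, then
$$G_0(u)\ge\kappa N(u)+\int_Qt^{2m+2}y^2\,dxdt\qquad\text{for all }u\in L^2(Q).$$

**Proof:** Let $t_0\in(0,T)$ be small and independent of $u$. Consider $t\le t_0$, where $\ell\le\omega^5$.

First we transfer (11) to $\Omega$. Integration by parts gives
$$\ell^2\|\nabla y\|_0^2+\int_\Omega(W+d)y^2dx=(\mathcal Hy,y)+d\|y\|_0^2\le C\big(\|\mathcal Hy\|_0^2+\|y\|_0^2\big). \tag{14}$$
Since $W+d\ge\omega^2|x|^2/\ell^2$, it follows that
$$\omega\|(1-\chi)y\|_0+\|\mathcal H(\chi y)-\chi\mathcal Hy\|_0\le C\ell\big(\|\mathcal Hy\|_0+\|y\|_0\big).$$
For almost every $t$, the function $\chi y$ belongs to $H^2(\mathbb R^d)$ and has compact support. Applying (11) to it in the variable $X=x/\ell$, we get
$$(\sqrt\kappa-Ct^2)\|y\|_0\le\|Vy\|_0+3\omega^{-3}\|\mathcal Hy\|_0.$$
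Using $(p+q)^2\le(1+\omega)(p^2+q^2/\omega)$ and $\omega\le t^2$, we obtain
$$(\kappa-Ct^2)\|y\|_0^2\le(1-2\omega^2)\|Vy\|_0^2+9\omega^{-7}\|\mathcal Hy\|_0^2. \tag{15}$$

Second we estimate $\mathcal Hy$ by $R$. Put $\varrho=t^{2m}\omega^{-8}$, which is a positive power of $t$. If $y$ vanishes at $t_0$ as well as at $0$, then
$$2\int_0^{t_0}\varrho\ell^2(y_t,\mathcal Hy)\,dt=-\int_0^{t_0}\Big[(\varrho\ell^4)'\|\nabla y\|_0^2+\int_\Omega\partial_t(\varrho\ell^2W)y^2dx\Big]dt.$$
We have $\varrho\ell^2W=\varrho(\omega^2x_1^2+|x'|^2-d\ell^2)$, and each term is a monomial in $t$. Hence $|\partial_t(\varrho\ell^2W)|\le Ct^{-1}\varrho\ell^2(W+2d)$. By (14), the bracket above is at most $Ct^{-1}\varrho\ell^2(\|\mathcal Hy\|_0^2+\|y\|_0^2)$. Expanding $\|R\|_0^2$, we find for small $t_0$
$$\int_0^{t_0}\varrho\|R\|_0^2dt\ge\frac12\int_0^{t_0}\varrho\|\mathcal Hy\|_0^2dt-\int_0^{t_0}t^{2m+2}\|y\|_0^2dt.$$
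For a general state, apply this to $\zeta y$, where $\zeta(t)\in[0,1]$ is smooth, equals 1 on $[0,t_0/2]$ and vanishes at $t_0$. Then $R$ is replaced by $\zeta R+\ell^2\zeta'y$, and we get
$$\int_0^{t_0}\varrho\|R\|_0^2dt\ge\frac14\int_0^{t_0/2}\varrho\|\mathcal Hy\|_0^2dt-C\int_0^{t_0}t^{2m+2}\|y\|_0^2dt. \tag{16}$$

Finally let $Z=v^2+\omega^{-2}D^2(v-Vy)^2$. Since $D\ge1$, the Cauchy–Schwarz inequality gives $(1+\omega^2)Z\ge V^2y^2$. Also $\omega^2Z\ge\omega^{-8}R^2$. Adding these and dividing by $1+2\omega^2$, we have for $t\le t_0$
$$Z\ge(1-2\omega^2)V^2y^2+\tfrac12\omega^{-8}R^2.$$
Since $\frac18\omega^{-8}\ge9\omega^{-7}$ for small $t$, (15) and (16) yield
$$\int_Qt^{2m}Z\,dxdt\ge\kappa\int_0^{t_0/2}t^{2m}\|y\|_0^2dt-C\int_Qt^{2m+2}y^2dxdt\ge\kappa N(u)-C'\int_Qt^{2m+2}y^2dxdt.$$
The constant $C'$ does not depend on $A$. Take $A^2\ge C'+1$. ∎

**Lemma 3.4:** If $c$ is large enough, then for any corresponding $m$ and $A$ there is a sequence of nonzero controls $u\in C_c^\infty(Q)$ with $\limsup G_0(u)/N(u)\le\kappa$.

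**Proof:** Let $\tilde s$ run through the sequence of Lemma 3.2. Put $\phi=\phi_{\tilde s}$, $\tilde t=1/\tilde s$ and $\tilde\ell=\tilde t^{\,c}$. Fix a nonzero $\eta\in C_c^\infty(-1,1)$, and define
$$y(x,t)=\tilde\eta(t)\,\chi(x)\,\tilde\ell^{-d/2}\phi(x/\tilde\ell),\qquad\tilde\eta(t)=\eta\big((t-\tilde t)/\tilde\ell\big).$$
For large $\tilde s$, this is the state of the control $u=y_t-\Delta y\in C_c^\infty(Q)$.

Below, $\gamma$ denotes various exponents which **do not depend on $c$, $m$ or $A$**. The constants $C$ may depend on them. Put $X=x/\tilde\ell$, and let $|t-\tilde t|\le\tilde\ell$. Then
$$\ell/\tilde\ell=1+O(\tilde\ell\tilde s),\qquad s-\tilde s=O(\tilde\ell\tilde s^2).$$
The functions $W_s,V_s,D_s$ and their first derivatives in $X$ and $s$ are bounded by $Cs^\gamma\langle X\rangle^\gamma$. Hence
$$|W(x,t)-W_{\tilde s}(X)|+|V(x,t)-V_{\tilde s}(X)|\le C\tilde\ell\tilde s^\gamma\langle X\rangle^\gamma.$$

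Now consider the identity
$$\omega^5(v-Vy)=\ell^2y_t-\ell^2\Delta y+(W-\omega^5V)y.$$
The term $\ell^2y_t$ and the terms containing derivatives of $\chi$ each carry a factor $O(\tilde\ell)$. By the equation for $\phi$, the remaining terms cancel when their coefficients are frozen at $t=\tilde t$. The same equation gives $|\Delta\phi|\le C\langle X\rangle^2|\phi|$. Therefore
$$\omega^{-1}D\,|v-Vy|\le C\tilde\ell\tilde s^\gamma\langle X\rangle^\gamma\,\tilde\ell^{-d/2}\big(|\phi(X)|+|\nabla\phi(X)|\big).$$
Also $|1-\chi|\le C\tilde\ell|X|$. By (12), uniformly in $t$,
$$\|\omega^{-1}D(v-Vy)\|_0\le C\tilde\ell\tilde s^\gamma,$$
$$\|Vy\|_0\le|\tilde\eta|\,\|V_{\tilde s}\phi\|+C\tilde\ell\tilde s^\gamma,\qquad\|y\|_0=|\tilde\eta|+O(\tilde\ell\tilde s^\gamma).$$

Choose $c\ge20a$ greater than these last exponents $\gamma$. Then $\tilde\ell\tilde s^\gamma\to0$. The integral over $\Omega$ of the bracket in (13) is thus at most $\kappa\tilde\eta^2+o(1)$, while $\|y\|_0^2=\tilde\eta^2+o(1)$. On the time interval considered, $t^{2m}=\tilde t^{\,2m}(1+o(1))$. Integrating in time proves the lemma. ∎

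## 4. The Optimal Values of the Continuous and the Discrete Problems

**Theorem 4.1: (Realization of Optimal Values)** Let $\Omega$ and $T$ be as in Section 1, and let $\kappa>0$ be upper semicomputable. Then there is a CCOCP (1)–(3) such that
$$G_0(u)>\kappa N(u)\ \text{ for all }u\ne0,\qquad\inf_{0\ne u\in C_c^\infty(Q)}\frac{G_0(u)}{N(u)}=\kappa. \tag{17}$$
In particular its optimal value is $\kappa$ and is not attained. The coefficient of $u^2$ in $g_0$ is positive for $t>0$ and vanishes at $t=0$.

**Proof:** Suppose first that $\kappa<1$. Choose $c$ by Lemma 3.4, then $m$, and then $A$ by Lemma 3.3. Since $u\ne0$ implies $y\ne0$, the two lemmas give (17). In general, take an integer $j$ with $\kappa/j^2<1$, carry out the construction for $\kappa/j^2$, and multiply $g_0$ by $j^2$. ∎

The next theorem shows that the class of values is exact, and that some degeneracy of the cost is necessary.

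**Theorem 4.2:** Let $\Omega=(0,1)^d$ and let $T$ be rational.

(a) The optimal values of the problems (1)–(3) are exactly the nonnegative upper semicomputable numbers.

(b) If $g_0\ge\nu u^2$ for some $\nu>0$, then the optimal value is computable.

**Proof:** (a) The value zero is obtained with $g_0=0$, and the positive values by Theorem 4.1. Conversely, consider the states which are finite rational combinations of the functions $t^i\prod_j\sin(k_j\pi x_j)$, with integers $i,k_j\ge1$. Their controls are dense in $L^2(Q)$. For each nonzero one, the quotient $G_0/N$ can be computed exactly in $\mathbb Q(\pi)$. Listing the rationals which exceed one of these quotients lists the rationals above the optimal value.

(b) Write $G_0(u)=(\mathcal Au,u)_{L^2(Q)}$, with $\mathcal A$ self-adjoint and $\nu\le\mathcal A\le C$, and put $Su=t^my$. The reciprocal of the optimal value is the operator norm of $S\mathcal A^{-1}S^*$.

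Let $P_n$ be the averaging operator on the partition of $Q$ into $n^{d+1}$ equal blocks. Since $S$ is bounded from $L^2(Q)$ into $H^1(Q)$, replacing $S$ by $P_nS$ changes this norm by at most $C/n$. By Fourier series, the operators $S$, $S^*$ and $\mathcal A$ can be evaluated to any accuracy in $L^2(Q)$. The same holds for $\mathcal A^{-1}$, by a Neumann series. Hence the norm of the finite matrix $P_nS\mathcal A^{-1}S^*P_n$ is computable uniformly in $n$, and (b) follows. ∎

Now consider the *discrete classical optimal control problem* (DCOCP) of [1], with piecewise affine states, the θ-scheme, blockwise constant controls and the constraint $|G_1^n|\le\varepsilon_1^n$. Suppose that an algorithm generates its rational meshes and parameters, and that its admissible sets are nonempty. Each DCOCP is then a finite-dimensional quadratic problem over $\mathbb Q(\pi)$. By [7], its value $\kappa^n$ can be computed to any accuracy, uniformly in $n$. The following result applies to these values, and equally to those of any other algorithmic discretization.

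**Corollary 4.1: (No Computable Error Bound)** Consider the problem of Theorem 4.1 with $\kappa=\kappa_*$. For every computable sequence of real numbers $\kappa^n$ and every computable sequence of positive rationals $e_n\to0$,
$$\limsup_{n\to\infty}\frac{|\kappa^n-\kappa_*|}{e_n}=\infty.$$

**Proof:** Otherwise $|\kappa^n-\kappa_*|\le Ce_n$ for some integer $C$ and all $n$. Given a rational $\varepsilon>0$, we could search for $n$ with $Ce_n<\varepsilon/2$ and evaluate $\kappa^n$ within $\varepsilon/2$. This would compute $\kappa_*$. ∎

## 5. The Sufficient Conditions for Optimality

Fix the functionals $G_0$ and $N$ given by Theorem 4.1 for $\kappa=\kappa_*$. For rational $\lambda$, consider the problem
$$(P_\lambda)\qquad\text{minimize }\ G^\lambda(u)=G_0(u)-\lambda N(u)\quad\text{subject to (1) and }|u|\le1\text{ a.e. in }Q.$$
Its data are polynomial, its integrand is convex in $u$, and it has no state constraint. It has an optimal control, because the set of controls is weakly compact, $G_0$ is weakly lower semicontinuous, and $N$ is weakly sequentially continuous.

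For every $\lambda$, the control $u=0$ has zero state and zero adjoint state. The Hamiltonian along this pair is $(\sum_i\alpha_i^2)u^2$, whose only minimum point for $t>0$ is $u=0$. Thus $u=0$ satisfies the minimum principle with the multiplier of the cost equal to one.

**Theorem 5.1: (Undecidability of Optimality)** The following statements are equivalent:

(i) $\lambda\le\kappa_*$;

(ii) $u=0$ is optimal for $(P_\lambda)$;

(iii) $u=0$ is locally optimal for $(P_\lambda)$ in $L^\infty(Q)$;

(iv) $G^\lambda$ is convex;

(v) $(P_\lambda)$ has exactly one optimal control.

Consequently, no algorithm with input $\lambda\in\mathbb Q$ decides any of them.

**Proof:** If $\lambda\le\kappa_*$, then by (17) the quadratic form $G^\lambda$ is positive for $u\ne0$. This gives (ii)–(v).

If $\lambda>\kappa_*$, then (17) gives $w\in C_c^\infty(Q)$ with $G^\lambda(w)<0$. Small multiples of $w$ are admissible, so (ii), (iii) and (iv) fail. An optimal control $u$ is then nonzero, and $-u$ is also optimal, so (v) fails.

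An algorithm deciding (i) would compute $\kappa_*$ by bisection. ∎

A sufficient condition is not required to decide every case. We call a *test* any algorithm which receives the data of $(P_\lambda)$, may run forever, and accepts only if $u=0$ is locally optimal. Any valid sufficient condition with finite, mechanically checkable certificates gives a test, by searching through the certificates. Examples are the exact certificates of all orders in a sum-of-squares hierarchy, and the proofs in any sound, recursively axiomatized theory.

**Theorem 5.2: (Incompleteness of Sufficient Conditions)** For every test there is $\lambda'\in(0,\kappa_*)$ such that the test accepts no rational $\lambda\in(\lambda',\kappa_*)$. Nevertheless, for each such $\lambda$ the control $u=0$ is the unique optimal control of $(P_\lambda)$, and
$$G^\lambda(u)-G^\lambda(0)\ge(\kappa_*-\lambda)\int_Qt^{2m}y^2\,dxdt\qquad\text{for all }u\in L^2(Q).$$

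**Proof:** The accepted rationals form a recursively enumerable set. By Theorem 5.1, none of them exceeds $\kappa_*$. If their supremum were $\kappa_*$, we could list all the rationals below $\kappa_*$. Since the rationals above $\kappa_*$ can also be listed, $\kappa_*$ would be computable. Hence the accepted set is bounded above by some $\lambda'\in(0,\kappa_*)$. The remaining assertions follow from (17). ∎
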